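\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Modulation Identity Follows from Holding the Fit Fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the modulation identity $\cI=J\diag(m)$ of
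\citet{geertsema2026influence}, which relates the sensitivity $\cI$ of a
model's predictions to sample weights with their sensitivity $J$ to
training targets. The original proof derives an inverse-Hessian formula for
each operator and compares the two. Ours computes neither. A training point
enters the stationarity condition through a single number, its weight times
the slope of its loss. If the weight and the target move together so that
this number is preserved, the fitted model does not change, and the identity
says that this constant has derivative zero. The argument proves the theorem
under its original hypotheses. It also gives the softmax and
surrogate-Hessian versions, and applies to learners with no invertible
Hessian, such as the lasso wherever its predictions are differentiable in
the data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper gives a simpler proof of the \emph{modulation identity}
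\begin{equation}
  \cI \;=\; J\,\diag(m),
  \qquad
  m_j \;=\; \ell_f/\ell_{fy},
  \label{eq:intro}
\end{equation}
the main theorem of \citet[Theorem~3.3]{geertsema2026influence}. Here
$\cI=[\partial\hat y_i/\partial w_j]$ and
$J=[\partial\hat y_i/\partial y_j]$ are the derivatives of a trained model's
predictions in the sample weights and in the targets. The factor $m_j$ is a
ratio of partial derivatives of the loss $\ell(f,y)$ at training point $j$.

The original proof differentiates the stationarity equations once in the
targets and once in the weights. Solving the two linear systems gives
\begin{equation}
  J=-GH^{-1}C,
  \qquad
  \cI=-GH^{-1}B,
  \label{eq:factorisations}
\end{equation}
where $G$ is the derivative of the predictions in the parameters, and $H$,
$C$ and $B$ are the derivatives of the training gradient in the parameters,
targets and weights. The proof then evaluates the columns of $B$ and $C$ and
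finds them proportional.

None of these four matrices appears in \eqref{eq:intro}, and squared error
shows how to do without them. At the fitted model, a training point pulls on
the parameters in proportion to its weight times its residual. Double the
weight and move the target halfway to the fitted value. The pull is the same
as before, so the model is still stationary. In the same way, any small
change in a weight is cancelled \emph{exactly} by a change in the target.
The two sensitivities are therefore proportional, and the constant of
proportionality is the rate at which one change is traded for the other. For
a general loss that rate is $m_j$ (Theorem~\ref{thm:mod}).

This replaces two linear systems in the parameters by one scalar equation.
The Hessian is needed only to make $\cI$ and $J$ well defined, so the same
proof covers learners whose derivatives exist for other reasons
(Section~\ref{sec:implications}).

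\section{Related work}
\label{sec:related}

\begin{table}[t]
\centering
\small
\caption{Two ways of relating weights to targets. The results in Panel~A
calculate how the fit moves. Those in Panel~B exhibit different training
problems that have the same fit.}
\label{tab:routes}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
\multicolumn{3}{c}{\textbf{Panel A. Computing the response}}\\
\midrule
Setting & Weight change & Source\\
\midrule
Least squares & Deletion & \citet{cook1982residuals}\\
Posterior means, asymptotically & Infinitesimal & \citet{giordano2026locally}\\
Pointwise losses & Infinitesimal & \citet{geertsema2026influence}\\
\midrule
\multicolumn{3}{c}{\textbf{Panel B. Holding the fit fixed}}\\
\midrule
Smoothing splines & Deletion & \citet{craven1979smoothing}\\
Penalised likelihood & Deletion & \citet{xiang1996generalized}\\
Pointwise losses & Any small change & Proof of Theorem~\ref{thm:mod}\\
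\bottomrule
\end{tabular}
\end{table}

Panel~A of Table~\ref{tab:routes} lists results obtained by calculating a
response. The operator $\cI$ is the influence of
\citet{hampel1974influence} and \citet{koh2017understanding}, and $J$ at the
training inputs is the generalized leverage of \citet{wei1998generalized}.
Residuals link the two in the deletion formulas of linear regression
\citep{cook1982residuals}, and \citet{nickl2023memory} obtain approximations
of a similar product form for neural networks.
\citet{giordano2026locally}, in proving their Theorem~4.1, approximate the
influence on a posterior mean by a target derivative times a residual. The
exact identity for general pointwise losses, with its canonical-link,
softmax and surrogate-Hessian versions, is due to
\citet{geertsema2026influence}. Theirs is the only earlier proof of it that
we know.

Panel~B gives the origin of our method. The leave-one-out lemma of
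\citet{craven1979smoothing} says that deleting an observation yields the
same spline as replacing its target by the leave-one-out prediction.
\citet{xiang1996generalized} carry the lemma over to penalised likelihood.
Both operations in that lemma make the pull of the observation zero. We hold
the pull at its observed value, which produces a curve through the observed
data along which we can differentiate. A footnote of
\citet{geertsema2026influence} interprets their identity as a first-order
equivalence between upweighting a point and moving its target. There the
equivalence is a consequence of the theorem, whereas here an exact version
of it is the proof. Both proofs use the chain rule for the gradient of one
loss term. Reading a ratio of partial derivatives off a level curve is
textbook calculus, known in economics as the marginal rate of substitution.

\section{The fixed-fit curve and the modulation identity}
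\label{sec:identity}

This section recalls the setting of \citet{geertsema2026influence}, proves
the identity, and then treats canonical-link and softmax losses.

\paragraph{Setup.}
A model with parameters $\btheta\in\R^P$ has scalar outputs
$f_{\btheta}(x_j)$, differentiable in $\btheta$, at training inputs
$x_1,\dots,x_N$. For targets $\by\in\R^N$ and weights $\bw\in\R^N$, the
objective is
\begin{equation}
  \cL(\btheta;\by,\bw)
  =\frac1N\sum_{j=1}^N w_j\,\ell\bigl(f_{\btheta}(x_j),y_j\bigr)+R(\btheta).
  \label{eq:objective}
\end{equation}
Let $\by^\star$ be the observed targets, and let $\btheta^\star$ be an
interior stationary point of $\cL(\,\cdot\,;\by^\star,\bone)$ with
invertible Hessian $H$. The loss $\ell$, the maps
$(\btheta,y_j)\mapsto\ell(f_{\btheta}(x_j),y_j)$ and the regulariser $R$ are
$C^2$ near the relevant points. No convexity is assumed, and $\btheta^\star$
may be a saddle.

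As in the original statement, the trained model is defined by the implicit
function theorem. There is a neighbourhood $V$ of $\btheta^\star$ in which
$\cL(\,\cdot\,;\by,\bw)$ has exactly one stationary point for each
$(\by,\bw)$ near $(\by^\star,\bone)$, and this point is a $C^1$ function of
$(\by,\bw)$. We call it the \emph{fit} and write $\btheta(\by,\bw)$.

\begin{definition}[The two sensitivities]
\label{def:operators}
Let $q:\R^P\to\R^S$ be a differentiable vector of predictions, and put
$F(\by,\bw):=q(\btheta(\by,\bw))$. The \emph{target-response Jacobian} and
the \emph{sample-weight influence} are the $S\times N$ matrices
\[
  J:=\frac{\partial F}{\partial\by}(\by^\star,\bone),
  \qquad
  \cI:=\frac{\partial F}{\partial\bw}(\by^\star,\bone).
\]
\end{definition}

Throughout, $f_j:=f_{\btheta^\star}(x_j)$ is a fixed number, the output of
the original fit at $x_j$.

\begin{theorem}[Modulation identity]
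\label{thm:mod}
Suppose $\ell_{fy}(f_j,y_j^\star)\neq0$ for every $j$, and let
$m_j:=\ell_f(f_j,y_j^\star)/\ell_{fy}(f_j,y_j^\star)$. Then
$\cI=J\diag(m)$.
\end{theorem}

\begin{proof}
\emph{Step 1 (hold the fit fixed).} Vary only $(y_j,w_j)$, near
$(y_j^\star,1)$, and put $s(y):=\ell_f(f_j,y)$. Point $j$ contributes
$\frac1N w_j\,s(y_j)\,\nabla_{\btheta}f_{\btheta^\star}(x_j)$ to the
gradient of $\cL$ at $\btheta^\star$. Hence on the curve
\begin{equation}
  w_j\,s(y_j)\;=\;s(y_j^\star)
  \label{eq:curve}
\end{equation}
$\btheta^\star$ is still stationary, so it is still the fit, and $F$ is
constant.

\emph{Step 2 (take the slope).} Since $s$ is $C^1$ and
$s'(y_j^\star)\neq0$, this curve is the graph
$y_j=s^{-1}\bigl(s(y_j^\star)/w_j\bigr)$, with slope
$-s(y_j^\star)/s'(y_j^\star)=-m_j$ at $w_j=1$. Differentiating the constant
$F$ along it gives $\cI_{:,j}-m_jJ_{:,j}=0$.
\end{proof}

We call \eqref{eq:curve} the \emph{fixed-fit curve} of point $j$. For the
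common losses it is a hyperbola.

\begin{corollary}[Canonical-link losses]
\label{cor:canonical}
Let $\ell(f,y)=h(f)-yf+g(y)$ with $h$ and $g$ of class $C^2$, and let
$r_j:=y_j^\star-h'(f_j)$ be the residual. The fixed-fit curve is
\begin{equation}
  y_j\;=\;h'(f_j)+r_j/w_j,
  \label{eq:hyperbola}
\end{equation}
and $\cI=J\diag(r)$.
\end{corollary}

\begin{proof}
Here $s(y)=h'(f_j)-y$, so \eqref{eq:curve} becomes \eqref{eq:hyperbola} and
$m_j=r_j$.
\end{proof}

Appendix~\ref{app:ridge} checks \eqref{eq:hyperbola} against the closed form
of ridge regression.

\begin{remark}[Solving for the weight]
\label{rem:weight}
Even the scalar inverse $s^{-1}$ can be avoided, at the cost of two cases.
If $s(y_j^\star)\neq0$, write \eqref{eq:curve} as $w_j=s(y_j^\star)/s(y_j)$
and differentiate $F$ in $y_j$ along it. If $s(y_j^\star)=0$, the line
$y_j=y_j^\star$ satisfies \eqref{eq:curve}, so $\cI_{:,j}=0$. Either way
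$s'(y_j^\star)\,\cI_{:,j}=s(y_j^\star)\,J_{:,j}$, and this form of the
identity does not need $\ell_{fy}\neq0$.
\end{remark}

For softmax cross-entropy, the output $f$ and the target $y_j$ are vectors
in $\R^{K_c}$, and $\ell(f,y)=\log\sum_k e^{f_k}-y^\top f$. The rest of the
setup is unchanged, and $J_{:,j,k}$ denotes $\partial F/\partial y_{jk}$ at
$(\by^\star,\bone)$.

\begin{proposition}[Softmax cross-entropy]
\label{prop:softmax}
Let $p_j$ be the vector of class probabilities at $x_j$ under
$\btheta^\star$, and let $r_j:=y_j^\star-p_j$. Then
$\cI_{:,j}=\sum_k r_{jk}J_{:,j,k}$.
\end{proposition}

\begin{proof}
The gradient of $\cL$ at $\btheta^\star$ depends on $(y_j,w_j)$ only through
the vector $w_j(p_j-y_j)$. So $F$ is constant on the curve
$y_j=p_j+r_j/w_j$ near $w_j=1$. Differentiate at $w_j=1$.
\end{proof}

\section{Implications for other learners}
\label{sec:implications}

Step~2 uses two facts about $F$: it is differentiable at $(\by^\star,\bone)$,
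and it is constant on each fixed-fit curve. Any other way of refitting with
these two properties obeys the same identity. In this section we change the
meaning of $\btheta(\by,\bw)$ in Definition~\ref{def:operators}, and keep
the assumptions that $\ell$ is $C^2$ and $\ell_{fy}(f_j,y_j^\star)\neq0$.

The first example stops the refit after finitely many steps.

\begin{corollary}[Warm starts and surrogate Hessians]
\label{cor:warm}
In the setup of Section~\ref{sec:identity}, allow $H$ to be singular. Fix
$P\times P$ matrices $M_0,\dots,M_{T-1}$ and let
$\btheta(\by,\bw):=\btheta_T$, where
\[
  \btheta_0=\btheta^\star,
  \qquad
  \btheta_{t+1}=\btheta_t-M_t\nabla_{\btheta}\cL(\btheta_t;\by,\bw).
\]
Then $\cI=J\diag(m)$. For softmax cross-entropy the conclusion of
Proposition~\ref{prop:softmax} holds.
\end{corollary}

\begin{proof}
Near $(\by^\star,\bone)$, $\btheta_T$ is a composition of $C^1$ maps, so $F$
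is differentiable. On a fixed-fit curve, scalar or softmax, the gradient at
$\btheta^\star$ vanishes, so every iterate equals $\btheta^\star$.
\end{proof}

With $T=1$ and $M_0=\hat H^{-1}$, the two derivatives are those of
\eqref{eq:factorisations} with $\hat H$ in place of $H$. This recovers the
result of \citet{geertsema2026influence} for a shared invertible surrogate
$\hat H$.

The second example allows $\ell_1$ penalties and convex constraints, for
which the objective need not have a Hessian.

\begin{corollary}[Nonsmooth convex regularisers]
\label{cor:convex}
Let $f_{\btheta}(x)$ be linear in $\btheta$, let $\ell$ be convex in $f$,
and let $R:\R^P\to(-\infty,\infty]$ be proper and convex. Suppose that
\eqref{eq:objective} has a unique minimiser $\btheta(\by,\bw)$ for
$(\by,\bw)$ near $(\by^\star,\bone)$, and put
$\btheta^\star:=\btheta(\by^\star,\bone)$. If $F$ is differentiable at
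$(\by^\star,\bone)$, then $\cI=J\diag(m)$.
\end{corollary}

\begin{proof}
For positive weights the data term $D$ of \eqref{eq:objective} is convex and
differentiable in $\btheta$. Thus $\btheta^\star$ minimises $D+R$ if and
only if $-\nabla_{\btheta}D(\btheta^\star)$ is a subgradient of $R$ at
$\btheta^\star$. That vector does not change along \eqref{eq:curve}, so
$\btheta^\star$ remains the minimiser and $F$ is constant.
\end{proof}

\section{Limitations}
\label{sec:limitations}

The proof relates $\cI$ to $J$ without evaluating either. To compute them
one still uses \eqref{eq:factorisations}. The fixed-fit curve preserves the
gradient at $\btheta^\star$ and in general nowhere else, so the argument
does not cover retraining a nonconvex model from a new initialisation, or
starting from a point that is not stationary. In
Corollary~\ref{cor:convex} differentiability is a hypothesis, and for the
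lasso it can fail where the active set changes. Finally, for hard labels and
$w_j<1$ the curve leaves the set of probability vectors. This does not
affect the proofs, since the logistic and softmax losses are defined for all
real targets, but only the part with $w_j\ge1$ can be read as soft
labelling.

\appendix

\section{Ridge regression}
\label{app:ridge}

Take $f_{\btheta}(x)=x^\top\btheta$, $\ell(f,y)=\frac12(f-y)^2$ and
$R(\btheta)=\frac{\lambda}{2N}\|\btheta\|^2$ with $\lambda>0$. Let $X$ have
rows $x_j^\top$, and let $W=\diag(\bw)$ with positive weights. The fit is
\[
  \btheta(\by,\bw)=(X^\top WX+\lambda I)^{-1}X^\top W\by,
\]
and the residuals $r=\by^\star-X\btheta^\star$ satisfy
$X^\top r=\lambda\btheta^\star$. Moving every point along its curve
\eqref{eq:hyperbola} gives the targets $\by=X\btheta^\star+W^{-1}r$, for
which
\[
  X^\top W\by
  =X^\top WX\btheta^\star+X^\top r
  =(X^\top WX+\lambda I)\btheta^\star.
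\]
The fit is therefore $\btheta^\star$ for every choice of positive weights.

\end{document}
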